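# Exceptional solutions in optimization problems with convex feasible set and unbounded convexificators

Claude

*Autonomous unpublished manuscript*

**Abstract** A theorem of Kabgani, Soleimani-damaneh and Zamani asserts a necessary optimality condition over a convex feasible set whenever the objective has an upper regular convexificator. We show that it is false for unbounded convexificators, and we determine how large the set of optimal solutions violating it can be. For $n\ge3$ we construct a continuous function on $\mathbb R^n$, with an upper regular convexificator everywhere, for which every boundary point of a ball is optimal and violates the condition. Its modulus of continuity can be any concave $\omega$ with $\omega(r)/\sqrt r\to\infty$ as $r\downarrow0$. No continuous example exists for the disc, and no $1/2$-Hölder example exists in any dimension. For closed convex sets with nonempty interior in $\mathbb R^n$, $n\ge2$, and locally $\alpha$-Hölder objectives, $0<\alpha<1$, the sharp bound for the Hausdorff dimension of the violating set is $\min\{n-1,\,n-3+1/\alpha\}$. This set can have positive surface measure exactly when $\alpha<1/2$, or $\alpha=1/2$ and $n\ge3$.

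**Keywords** Nonsmooth optimization · Convexificator · Convex feasible set · KKT conditions · Hausdorff dimension

## 1 Introduction

This article starts from the work of Kabgani et al. (2017) on the problem

$$\min f(x)\quad\text{s.t.}\quad x\in K:=\{x\in\mathbb R^n: g_i(x)\le0,\ i=1,\dots,m\},\tag{1}$$

in which $K$ is convex although the functions need not be.

Lasserre (2010) obtained KKT conditions for (1) with differentiable data. Dutta and Lalitha (2013) treated locally Lipschitz regular constraints, and Martínez-Legaz (2015) treated tangentially convex ones. Kabgani et al. (2017) removed continuity and directional differentiability by using the upper regular convexificators (URCs) of Jeyakumar and Luc (1999). Their KKT theorems assume that $f$ has a bounded URC. They are deduced from Theorem 4 of that paper, which states, with no boundedness assumption, that

$$0\in cl\big(co(\partial^*f(\bar x))+N_K(\bar x)\big)\tag{2}$$

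at each optimal solution $\bar x$ where $f$ has a URC $\partial^*f(\bar x)$. This suggests that boundedness only serves to remove the closure.

In fact (2) can fail, although the KKT theorems with bounded $\partial^*f(\bar x)$ are unaffected. A failure at one point is easy to produce. It also agrees with the known need for qualification conditions on non-Lipschitz objectives; see Rockafellar and Wets (1998, Theorem 8.15) and Guo and Ye (2018). Counterexamples to other convexificator rules appear in Gadhi (2021). One might still expect such failures to be rare, in the way that degenerate minimizers of convex functions disappear under almost every linear perturbation (Drusvyatskiy and Lewis 2011).

We call an optimal solution *exceptional* if $f$ has a URC there and (2) fails. We know of no earlier estimates for the set of these solutions. Let $n\ge2$, let $K$ range over closed convex sets with nonempty interior, and let $f$ range over locally $\alpha$-Hölder functions, $0<\alpha<1$. We prove the following.

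- The exceptional set can be the whole boundary of a smooth $K$ if and only if $n\ge3$ and $\alpha<1/2$. In that case $K$ can be a ball, and no linear perturbation of $f$ restores (2).
- It can have positive surface measure if and only if $\alpha<1/2$, or $\alpha=1/2$ and $n\ge3$.
- The supremum of its Hausdorff dimension is $\min\{n-1,\,n-3+1/\alpha\}$.

The first statement is the main result. Its proof attaches tangent segments of descent to every boundary point, in such a way that every other ray issuing from the boundary escapes these segments at arbitrarily small scales. The geometry is reminiscent of the linearly accessible sets of Nikodym (1927). The additional difficulty is that the upper Dini derivative must be exactly sublinear at every point.

Section 2 fixes the notation, and Sect. 3 treats failure at a single point. The main construction occupies Sect. 4. Upper bounds for the exceptional set are proved in Sect. 5, and Sect. 6 gives the remaining examples.

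## 2 Preliminaries

Throughout, $n\ge2$ and $K\subsetneq\mathbb R^n$ is closed and convex with $int\,K\neq\emptyset$. For $x\in K$, the cone of feasible directions is $D_K(x)=\mathbb R_+(K-x)$. Its closure is the tangent cone $T_K(x)$, and its polar is the normal cone $N_K(x)$. By convexity, $int\,T_K(x)\subseteq D_K(x)$. We call $K$ *smooth* if it has a unique supporting hyperplane at each boundary point. Surface measure and Baire category refer to $bd\,K$. The optimal value of (1) is denoted by $f_*$.

A *modulus* is a continuous, concave, nondecreasing function $\omega$ on $[0,\infty)$ with $\omega(0)=0$ and $\omega(r)>0$ for $r>0$. A function $f$ *has modulus* $\omega$ if $|f(x)-f(x')|\le\omega(\|x-x'\|)$ for all $x,x'$. A finite-valued infimum of functions $z\mapsto\omega(\|z-z'\|)+\text{const}$ has modulus $\omega$. Our constructions use this device of McShane (1934).

**Definition 1** (Jeyakumar and Luc 1999) A closed set $\partial^*f(x)\subseteq\mathbb R^n$ is a URC of $f:\mathbb R^n\to\mathbb R$ at $x$ if

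$$f^+(x;d):=\limsup_{\tau\downarrow0}\frac{f(x+\tau d)-f(x)}{\tau}=\sup_{\eta\in\partial^*f(x)}\langle\eta,d\rangle,\qquad\forall d\in\mathbb R^n.$$

Taking $d=0$ shows that a URC is nonempty. Hence $f$ has a URC at $x$ if and only if $f^+(x;\cdot)$ is sublinear, lower semicontinuous and never $-\infty$; see Hiriart-Urruty and Lemaréchal (1993, Chap. V).

## 3 Convexificators and exceptional solutions

**Definition 2** The *exceptional set* $\mathcal E(f,K)$ consists of the optimal solutions of (1) at which $f$ has a URC and (2) fails.

The next lemma shows that this set does not depend on the choice of URCs.

**Lemma 1** *Let $f$ have a URC at an optimal solution $x$. Then $x\in\mathcal E(f,K)$ if and only if $f^+(x;d)<0$ for some $d\in T_K(x)$. In that case $d\notin D_K(x)$, and $f^+(x;\cdot)=+\infty$ on $int\,T_K(x)$.*

*Proof* The support function of $co(\partial^*f(x))+N_K(x)$ equals $f^+(x;\cdot)$ on $T_K(x)$ and $+\infty$ elsewhere. Condition (2) says that this function is nonnegative, which proves the equivalence.

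Optimality gives $f^+(x;\cdot)\ge0$ on $D_K(x)$. If $d_0\in int\,T_K(x)$ and $\epsilon>0$, then $d+\epsilon d_0\in D_K(x)$. Thus $0\le f^+(x;d)+\epsilon f^+(x;d_0)$ for all $\epsilon>0$, which forces $f^+(x;d_0)=+\infty$. □

In particular, $\mathcal E(f,K)\subseteq bd\,K$, and (2) holds when $\partial^*f(\bar x)$ is bounded.

*Example 1* Let $K=\{x\in\mathbb R^2:x_1^2-x_2\le0\}$ and $f(x)=2\sqrt{\max\{x_2,0\}}-x_1$. On $K$ we have $f(x)\ge|x_1|$, so $0$ is optimal. The derivative $f^+(0;d)$ equals $-d_1$ for $d_2\le0$ and $+\infty$ for $d_2>0$. Thus $\{-1\}\times[0,\infty)$ is a URC. Its sum with $N_K(0)$ is the line $\{-1\}\times\mathbb R$, and (2) fails.

*Remark 1* The proof of Kabgani et al. (2017, Theorem 4) extends the inequality $f^+(\bar x;\cdot)\ge0$ from $D_K(\bar x)$ to its closure. This step is invalid because the support function of an unbounded set need not be upper semicontinuous.

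**Proposition 1** *Let $x\in bd\,K$, and let $\omega$ be a modulus with $\omega(r)/r\to\infty$ as $r\downarrow0$. Then $x$ is exceptional for some function having a multiple of $\omega$ as a modulus if and only if*

$$\liminf_{\tau\downarrow0}\frac{\omega(\operatorname{dist}(x+\tau d,K))}{\tau}>0\quad\text{for some }d\in T_K(x).\tag{3}$$

*Moreover, $x$ is exceptional for some continuous function if and only if $D_K(x)$ is not closed.*

*Proof* If $f$ has modulus $L\omega$, then $f\ge f_*-L\omega(\operatorname{dist}(\cdot,K))$. So the direction in Lemma 1 satisfies (3).

Conversely, let (3) hold with $\|d\|=1$. Choose $L$ such that $L\omega(\operatorname{dist}(x+\tau d,K))\ge\tau$ on $[0,1]$ and $L\omega(r)\ge2r$ on $[0,2]$. Set

$$f(z)=\min_{0\le\tau'\le1}\{L\omega(\|z-x-\tau'd\|)-\tau'\}.$$

Then $f\ge0=f(x)$ on $K$. For a unit vector $v$ and $\tau\le1$,

$$f(x+\tau v)\ge\tfrac L2\,\omega\big(\tau\operatorname{dist}(v,\mathbb R_+d)\big)-\tau .$$

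Hence $f^+(x;d)=-1$, while $f^+(x;v)=+\infty$ for $v\ne d$. So $x$ is exceptional.

If $D_K(x)$ is closed, Lemma 1 shows that $x$ is never exceptional. If $d\in T_K(x)\setminus D_K(x)$, then $\operatorname{dist}(x+\tau d,K)$ is convex in $\tau$, positive for $\tau>0$, and $o(\tau)$. Its inverse function is a modulus to which the first part applies. □

## 4 Failure at every boundary point

**Theorem 1** *Let $n\ge3$, let $K\subseteq\mathbb R^n$ be a closed Euclidean ball, and let $\omega$ be a modulus with $\omega(r)/\sqrt r\to\infty$ as $r\downarrow0$. There is a function $f:\mathbb R^n\to\mathbb R$ with modulus $\omega$ such that*

(i) *$f$ is $C^\infty$ outside $bd\,K$ and has a URC at every point of $\mathbb R^n$;*

(ii) *$f=0$ on $bd\,K$ and $f>0$ on $int\,K$;*

(iii) *$\mathcal E(f,K)=bd\,K$.*

We first work on a paraboloid and then pass to the ball.

### 4.1 Functions generated by tangent segments

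This subsection applies to every $n\ge2$ and every modulus with $\omega(r)/r\to\infty$. Set

$$P=\{(u,y)\in\mathbb R^{n-1}\times\mathbb R:\|u\|^2-y\le0\},\qquad x_a=(a,\|a\|^2).$$

We consider objectives $h(u,y)=F(u,\|u\|^2-y)$. Write a direction at $x_a$ as $d=(v,2\langle a,v\rangle-\kappa)$, so that $(v,\kappa)$ are linear coordinates for $d$. Then

$$h(x_a+\tau d)=F(a+\tau v,\ \kappa\tau+\tau^2\|v\|^2).$$

We call $d$ *inward*, *tangent* or *outward* according as $\kappa<0$, $\kappa=0$ or $\kappa>0$. On tangent and outward rays we write the argument of $F$ as $z=(u,t^2)$ with $t\ge0$. On a tangent ray with $\|v\|=1$ we have $t=\tau$ and $u=a+tv$. On an outward ray, $\tau=O(t^2)$ and $u=a+O(t^2)$.

Suppose that each point $b$ of a nonempty set $E\subseteq\mathbb R^{n-1}$ is given a nonempty set $C(b)$ of unit vectors, a length $\ell(b)\in(0,1]$, and a vector $\xi(b)$ with $1\le\langle\xi(b),e\rangle\le2$ for $e\in C(b)$. A triple $(b,e,t')$ is *admissible* if $b\in E$, $e\in C(b)$ and $0\le t'\le\ell(b)$. For such a triple put $z'=(b+t'e,t'^2)$. Define

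$$F(z)=\inf_{(b,e,t')}\Big\{\omega(\|z-z'\|)+2\|z-z'\|^{1/2}-t'\langle\xi(b),e\rangle\Big\}.\tag{4}$$

This function has modulus $\Omega(r)=\omega(r)+2\sqrt r$.

**Lemma 2** *Let $a\in E$.*

(a) *For $s\le0$ we have $F(u,s)\ge\omega(|s|)$, and $F(a,0)=0$. Hence $x_a$ minimizes $h$ over $P$, and $h^+(x_a;d)=+\infty$ for inward $d$.*

(b) *If $v\in C(a)$ and $0\le t\le\ell(a)$, then $F(a+tv,t^2)\le-t\langle\xi(a),v\rangle$.*

(c) *For $z=(u,t^2)$ with $t>0$, each term in (4) is at least $\omega(\|z-z'\|)-t\langle\xi(b),e\rangle$. Also, $|t-t'|\le\|z-z'\|/t$.*

*Proof* For $s\le0$ we have $\|z-z'\|\ge|s|+t'^2$, which gives the inequality in (a). The triple $(a,v,t)$ gives (b), and with $t=0$ it gives $F(a,0)=0$. Part (c) follows from $\|z-z'\|\ge|t-t'|(t+t')\ge|t-t'|^2$. □

### 4.2 Cells and walls

Now let $n$ and $\omega$ be as in Theorem 1. Put $M_j=(j+1)2^{4^j}$ for $j\ge0$. Starting from $\rho_0=1/10$, choose positive angles with

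$$\rho_{j+1}\le\rho_j/7,\qquad 9M_j\rho_{j+1}^2<1.\tag{5}$$

Set $c_j=\rho_{j+1}^2/4$ and $\lambda_j=1+\rho_j$. Then $\lambda_j\cos\rho_j\ge\lambda_{j+1}$. Next choose $p_j>0$ successively, so small that $T_j:=M_jp_j$ satisfies

$$T_j\le\frac{c_j}{j+1},\qquad 6T_j<p_{j-1}\ \ (j\ge1),\qquad \omega(c_jt^2)\ge jt\ \ (0<t\le T_j).\tag{6}$$

We define open convex subsets of $\mathbb R^{n-1}$, called *cells*. A cell $Q$ of generation $j$ has a unit vector $e_Q$ as its *axis*. Its *cap* $C_Q$ is the set of unit vectors making an angle at most $\rho_j$ with $e_Q$. The only cell of generation $0$ is $\mathbb R^{n-1}$, with an arbitrary axis.

The *walls* and the *children* of a cell $Q$ of generation $j$ are, respectively, the nonempty sets of the form

$$\{b\in Q:\langle e_Q,b\rangle=kp_j\},\qquad\{b\in Q:kp_j<\langle e_Q,b\rangle<(k+1)p_j\},\qquad k\in\mathbb Z.$$

The children are the cells of generation $j+1$. A child with even index $k$ keeps the axis $e_Q$. A child with odd index receives an axis at angle $3\rho_{j+1}$ from $e_Q$, which is possible because $n-1\ge2$. The cap of each child is contained in $C_Q$.

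Take $E=\mathbb R^{n-1}$. Each point $b$ is of exactly one of two types.

- If $b$ lies on a wall of a cell $Q$ of generation $j$, put $C(b)=C_Q$, $\xi(b)=\lambda_je_Q$ and $\ell(b)=p_j$.
- Otherwise $b$ lies in a cell of every generation, and the caps of these cells shrink to one vector $e(b)$. Put $C(b)=\{e(b)\}$, $\xi(b)=e(b)$ and $\ell(b)=1$.

For every cell $Q$ of generation $j$,

$$b\in Q\ \Longrightarrow\ C(b)\subseteq C_Q\ \text{ and }\ \|\xi(b)\|\le\lambda_j.\tag{7}$$

Segments starting in an even child advance along $e_Q$ faster than those starting in the odd child behind it, so a gap opens between them. The next lemma shows that every ray which was not selected passes through such gaps.

**Lemma 3** *Let $a\in\mathbb R^{n-1}$, and let $v$ be either $0$ or a unit vector outside $C(a)$. For every sufficiently large $j$ there is $t\in(0,T_j]$ such that no admissible triple satisfies*

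$$|t'-t|\le c_jt,\qquad\|b+t'e-a-tv\|\le c_jt.\tag{8}$$

*Proof* Given $\delta>0$, call a pair $(b,e)$ *near at time $t$* if $b=a+t(v-e+w)$ for some $w$ with $\|w\|\le\delta$.

*Step 1: a starting cell.* We claim that there are a cell $Q_*$, a number $\eta\in(0,1)$ and $\delta\in(0,\eta/2]$ such that:

(A) $\langle e',e-v\rangle\ge\eta$ for all $e,e'\in C_{Q_*}$;

(B) if $(b,e)$ is near at a time $t\in(0,\delta]$ and $e\in C_{Q_*}\cup C(b)$, then $b\in Q_*$.

If $a$ lies on no wall, then $\langle e(a),e(a)-v\rangle>0$. So (A) holds for a cell $Q_*\ni a$ of high generation. Property (B) holds for small $\delta$, since $\|b-a\|\le3t$.

Suppose that $a$ lies on the wall of index $k$ of a cell $Q$ of generation $i$. Let $Q_*$ be the child of index $k-1$. Two vectors of $C_{Q_*}$ make an angle at most $2\rho_{i+1}$. If $v\neq0$, each of them makes an angle at least $\rho_i-4\rho_{i+1}\ge3\rho_{i+1}$ with $v$. This gives (A), including the case $v=0$.

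For small $\delta$, a pair as in (B) has $b\in Q$, and hence $e\in C_Q$. Therefore

$$-3t\le\langle e_Q,b-a\rangle\le t\big(\langle e_Q,v\rangle-\cos\rho_i+\delta\big).$$

Since $\langle e_Q,v\rangle<\cos\rho_i$, the middle term lies in $(-p_i,0)$ when $\delta$ is small. This proves (B).

*Step 2: avoiding the older walls.* Let $j$ exceed the generation of $Q_*$ and be so large that $T_j\le\delta$ and $2c_j\le\delta$. For a cell $Q\subseteq Q_*$ and an interval $J\subseteq(0,T_j]$, put

$$X(Q,J)=\{a+t(v-e+w):t\in J,\ e\in C_Q,\ \|w\|\le\delta\}.$$

This set is connected and lies in the closed ball of radius $3T_j$ about $a$. By (6), a cell of generation less than $j$ has at most one wall and at most two children meeting that ball. Thus fewer than $2^j$ walls of such cells meet the ball.

Let $H$ be one of these walls, belonging to a cell $Q\subseteq Q_*$. If $b\in H\cap X(Q,\{t\})$, then (A) gives

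$$\eta t/2\le\langle e_Q,a-b\rangle\le3t.$$

The middle term depends only on $H$. So any two such times $t$ have ratio at most $6/\eta$.

The interval $[(j+1)p_j,T_j]$ is a union of $4^j$ consecutive intervals of the form $[t_0,2t_0]$. Each wall $H$ affects a number of them bounded in terms of $\eta$. For large $j$, one of these intervals, say $J$, is therefore unaffected. That is, $X(Q,J)$ misses the walls of $Q$ for every cell $Q\subseteq Q_*$ of generation less than $j$.

By (B), $X(Q_*,J)\subseteq Q_*$. If $X(Q_i,J)\subseteq Q_i$ for a cell $Q_i\subseteq Q_*$ of generation $i<j$, then connectedness places $X(Q_i,J)$ in one child $Q_{i+1}$. It follows that $X(Q_{i+1},J)\subseteq Q_{i+1}$. We obtain a chain of cells from $Q_*$ to a cell $Q$ of generation $j$.

Suppose that $(b,e)$ is near at a time in $J$ and $e\in C(b)$. Then $b\in Q_*$ by (B). Whenever $b\in Q_i$ with $i<j$, (7) gives $b\in X(Q_i,J)\subseteq Q_{i+1}$. Hence $b\in Q$.

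*Step 3: finding a gap.* Write $r=\rho_{j+1}$. By (A), $\langle e_Q,v\rangle\le1-\eta$. So for large $j$ the function

$$t\mapsto\langle e_Q,a+tv\rangle-t\cos(3r/2)$$

has slope at most $-\eta/2$. It decreases on $J$ by at least $\eta(j+1)p_j/2\ge2p_j$. Choose $t\in J$ at which its value is $kp_j$ with $k$ even.

Assume that an admissible triple satisfies (8). Then $b=a+t(v-e+w)$ with $\|w\|\le2c_j=r^2/2$, so $b\in Q$ by Step 2. Since $t'>p_j$, the point $b$ is not on a wall of $Q$. It lies in a child, and the angle between $e$ and $e_Q$ is at most $4r$. We have

$$\langle e_Q,b\rangle-kp_j=t\big(\cos(3r/2)-\langle e_Q,e\rangle+\langle e_Q,w\rangle\big).\tag{9}$$

By (5), the right side has absolute value at most $9r^2T_j<p_j$. So the child has index $k$ or $k-1$.

If the index is $k$, the left side of (9) is positive. But $\langle e_Q,e\rangle\ge\cos r>\cos(3r/2)+r^2/2$, so the right side is negative. If the index is $k-1$, the left side is negative. But $\langle e_Q,e\rangle\le\cos2r<\cos(3r/2)-r^2/2$, so the right side is positive. Both cases are impossible. □

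**Proposition 2** *For the above data, every $a\in\mathbb R^{n-1}$ and every direction $d$ with coordinates $(v,\kappa)$,*

$$h^+(x_a;d)=\begin{cases}-\langle\xi(a),v\rangle,&\kappa=0\text{ and }v\in\mathbb R_+C(a),\\+\infty,&\text{otherwise.}\end{cases}\tag{10}$$

*Consequently, $\mathcal E(h,P)=bd\,P$.*

*Proof* Inward directions are covered by Lemma 2(a).

Let $d$ be tangent, with $\|v\|=1$ and $v\notin C(a)$. Take $t$ from Lemma 3 and put $z=(a+tv,t^2)$. The inequality $\|z-z'\|\le c_jt^2$ would imply (8), so it holds for no admissible triple. Lemma 2(c) and (6) give $F(z)\ge(j-2)t$. Thus $h^+(x_a;d)=+\infty$.

Let $d$ be outward. Apply Lemma 3 to the zero vector, and let $z=(u,t^2)$ be the corresponding point of the ray. Since $u=a+O(t^2)$ and $T_j=o(c_j)$, the inequality $\|z-z'\|\le c_jt^2$ would again imply (8) for large $j$. So $F(z)\ge(j-2)t$, and $h^+(x_a;d)=+\infty$.

Finally, let $d$ be tangent with $v\in C(a)$, and let $z=(a+tv,t^2)$ with $t\downarrow0$. Lemma 2(b) gives the required upper bound. By Lemma 2(c), terms of (4) with $\omega(\|z-z'\|)>2t$ are positive. For the other terms, the assumption on $\omega$ gives $\|z-z'\|=o(t^2)$ uniformly. Hence

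$$t'=t+o(t),\qquad b+t'e=a+tv+o(t),\qquad b\to a.\tag{11}$$

By Lemma 2(c), it suffices to show that $\langle\xi(b),e\rangle\le\langle\xi(a),v\rangle+o(1)$ for these terms.

If $a$ lies on no wall, this follows from (7) and $\lambda_j\to1$. Suppose that $a$ lies on a wall $H$ of a cell $Q$ of generation $j$. For $b\in H$, (11) gives $\langle e_Q,e\rangle=\langle e_Q,v\rangle+o(1)$, and $\xi(b)=\xi(a)$. Any other $b$ close to $a$ lies in a child of $Q$, and then

$$\langle\xi(b),e\rangle\le\lambda_{j+1}\le\lambda_j\cos\rho_j\le\langle\xi(a),v\rangle.$$

This proves (10). The function in (10) is linear on a closed convex cone and $+\infty$ elsewhere, so a URC exists. It is negative at a tangent direction, and Lemma 1 applies. □

### 4.3 From the paraboloid to the ball

*Proof of Theorem 1* *Step 1: smoothing.* Take a locally finite smooth partition of unity $\{\chi_k\}$ on $\mathbb R\setminus\{0\}$, with compact supports and at most two nonzero terms at each point. Let $F_k$ be a mollification of $F$ with $\sup|F_k-F|\le\epsilon_k$. Choose $\epsilon_k$ so small that

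$$\epsilon_k\le\min\{s^2,\omega(|s|)/2\}\ \text{ on }\operatorname{supp}\chi_k,\qquad\epsilon_k|\chi_k(s)-\chi_k(s')|\le\Omega(|s-s'|)\ \text{ for all }s,s'.$$

Each function $\chi_k(s)(F_k-F)$ has modulus $3\Omega$. Replace $F$ by $F+\sum_k\chi_k(s)(F_k-F)$. The new function has modulus $13\Omega$, is smooth for $s\ne0$, vanishes for $s=0$, and is positive for $s<0$. The change is at most $s^2$, so (10) is preserved. On each compact set, $h$ has a multiple of $\omega$ as a modulus.

*Step 2: a projective map.* We may assume that $K=\{(u,y):\|u\|^2+y^2\le y\}$. The map

$$\Psi(u,y)=\big(u/y,\ (1-y)/y\big),\qquad y>0,$$

is a diffeomorphism onto its image and sends $K\setminus\{0\}$ onto $P$. For $x=(u,y)$,

$$\Psi(x+\tau d)=\Psi(x)+\frac{\tau}{1+\tau d_n/y}\,D\Psi(x)d.$$

Therefore $(h\circ\Psi)^+(x;d)=h^+(\Psi(x);D\Psi(x)d)$.

Choose smooth functions $w_k\ge0$ with compact supports in $\{y>0\}$ that shrink to $0$, such that the sets $\{w_k>0\}$ cover $K\setminus\{0\}$. For sufficiently small $\gamma_k>0$, the function

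$$f_1=\sum_k\gamma_kw_k\cdot(h\circ\Psi),$$

extended by zero, has a multiple of $\omega$ as a modulus and satisfies $|f_1(x)|\le\|x\|^2$. It is smooth outside $bd\,K$ and satisfies (ii). At each $x\in bd\,K\setminus\{0\}$, the derivative $f_1^+(x;\cdot)$ is a positive multiple of $(h\circ\Psi)^+(x;\cdot)$. Thus all these points are exceptional for $f_1$.

*Step 3: the remaining point.* Put $R=(\|u\|^4+y^2)^{1/4}$ and $\theta=y/R^2$. Choose smooth functions $\psi_0,\psi_1\ge0$ with $\psi_0(0)=\psi_1(\pm1)=1$, $\psi_0=0$ for $|\theta|\ge1/2$, and $\psi_1=0$ for $|\theta|\le9/10$. Define

$$f_0=-u_1\psi_0(\theta)+R\,\psi_1(\theta),\qquad f_0(0)=0.$$

On bounded sets, $R^2$ is Lipschitz, $|f_0|\le CR$ and $\|\nabla f_0\|\le C/R$. Hence $f_0$ is locally $1/2$-Hölder.

On $K\setminus\{0\}$ we have $\theta\ge1/\sqrt2$, so $f_0\ge0$ there. On the part of $bd\,K$ where $0<y\le1/2$ we also have $\theta\le2/\sqrt5<9/10$, so $f_0=0$ there. Moreover, $f_0^+(0;d)$ equals $-d_1$ if $d_n=0$, and $+\infty$ otherwise.

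Let $\zeta\ge0$ be smooth, equal to $1$ near $0$, and supported in $\{\|x\|<1/2\}$. Put $f=f_1+\zeta f_0$. Then $f^+(0;\cdot)=f_0^+(0;\cdot)$, so $0$ is exceptional. At every other boundary point, $\zeta f_0$ is smooth and its gradient is normal to the sphere. These points therefore remain exceptional. Dividing $f$ by a constant gives the modulus $\omega$. □

**Corollary 1** *Let $f$ and $K$ be as in Theorem 1. For every $\eta\in\mathbb R^n$, all minimizers of $f+\langle\eta,\cdot\rangle$ over $K$ are exceptional. With the usual quadratic constraint for $K$, none of them is a Fritz John point with respect to URCs.*

*Proof* For $\eta=0$ this is (iii). For $\eta\neq0$, (ii) shows that the only minimizer is the boundary point minimizing $\langle\eta,\cdot\rangle$. There $\eta$ is normal to the sphere, so the tangent direction of descent persists. A Fritz John relation with a positive objective multiplier would imply (2). One with a zero objective multiplier is impossible, because the constraint has nonzero gradient on the sphere. □

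*Remark 2* The upper limit in Definition 1 is essential. Let $K$ be the unit ball, let $f$ be continuous, and suppose that the directional derivative $f'(x;x)$ exists in $(-\infty,+\infty]$ at each exceptional point. Then $\mathcal E(f,K)$ is covered by the closed sets

$$A_k=\{x\in bd\,K:f((1+\tau)x)\ge f_*-k\tau\ \text{ for }0\le\tau\le1/k\}.$$

Along a tangent ray from a relative interior point of $A_k$ we have $f\ge f_*-O(\tau^2)$, so such a point is not exceptional. Hence $\mathcal E(f,K)$ is meager.

## 5 Size of the exceptional set

We cover $bd\,K$ by countably many open pieces near which, in suitable coordinates, $K$ is the epigraph of a Lipschitz convex function $\varphi$ on an open ball $U\subseteq\mathbb R^{n-1}$. It suffices to work in one piece. Write $x_a=(a,\varphi(a))$. For a unit vector $e$ and $k\in\mathbb N$, set

$$E(e,k)=\big\{a\in U:f\big(x_a+\tau(e,\varphi'(a;e))\big)\le f_*-\tau/k\ \text{ for }0\le\tau\le1/k\big\}.$$

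These sets are Borel when $f$ is continuous. By Lemma 1, if $x_a$ is exceptional, then $a\in E(e,k)$ for some $e$ and $k$. Define

$$\Delta(\tau)=\varphi(a)-\varphi(a-\tau e)-\tau\varphi'(a-\tau e;e).$$

Following the tangent ray from $x_{a-\tau e}$ gives, for $0<\tau\le1/k$,

$$a-\tau e\in E(e,k)\ \Longrightarrow\ f\big(a,\varphi(a)-\Delta(\tau)\big)\le f_*-\tau/k.\tag{12}$$

We combine (12) with the classical category and density arguments for Dini derivatives (Saks 1937).

### 5.1 Category

**Theorem 2** *If $K\subseteq\mathbb R^2$ is smooth and $f$ is continuous, then $\mathcal E(f,K)$ is meager.*

*Proof* Here $\varphi$ is $C^1$, so the countably many sets $E(\pm1,k)$ are closed in $U$. It suffices to show that $x_a$ is not exceptional when $a$ is an interior point of one of them.

The function $\varphi$ is not affine on any interval inside that set, since otherwise $f<f_*$ at a feasible point. Thus $\Delta(\tau)$ is continuous and positive for small $\tau>0$, and $\Delta(\tau)=o(\tau)$. Every small $s>0$ equals $\Delta(\tau)$ for some $\tau$ that tends to $0$ with $s$. Now (12) gives $f^+(x_a;(0,-1))=-\infty$, so $f$ has no URC at $x_a$. □

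### 5.2 Measure and dimension

**Theorem 3** *Let $f$ be locally $1/2$-Hölder. If $n=2$, then $\mathcal E(f,K)$ has surface measure zero. For every $n\ge2$, it has surface measure zero within each relatively open subset of $bd\,K$ consisting of optimal solutions. In particular, $\mathcal E(f,K)\ne bd\,K$.*

*Proof* Fix $e$ and $k$. By the theorems of Lebesgue and Fubini, almost every $a\in E(e,k)$ has two properties: it is a density point of $E(e,k)$ on the line $a+\mathbb Re$, and the monotone function $\tau\mapsto\varphi'(a+\tau e;e)$ has a finite derivative $q$ at $0$. For such $a$,

$$\Delta(\tau)=q\tau^2/2+o(\tau^2).$$

Hölder continuity and (12) force $q>0$. Each small $\tau$ is within $o(\tau)$ of a parameter to which (12) applies. Using Hölder continuity again, we get

$$f\big(a,\varphi(a)-q\tau^2/2\big)\le f_*-\tau/k+o(\tau).$$

Thus $f^+(x_a;(0,-1))=-\infty$, and $x_a$ is not exceptional. This settles the case $n=2$, where $e=\pm1$.

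Now let $f=f_*$ on an open piece of $bd\,K$. By Alexandrov's theorem, a convex function has a second-order Taylor expansion almost everywhere (Evans and Gariepy 1992, Sect. 6.4). Let $x_a$ be an exceptional point of the piece at which $\varphi$ has such an expansion.

For $d$ in the tangent hyperplane, $x_a+\tau d$ is within $O(\tau^2)$ of the piece. So $f^+(x_a;\cdot)$ is finite on that hyperplane. Being sublinear, it is continuous there. Consequently $a\in E(e,k)$ for some $k$ and some $e$ in a fixed countable dense set of unit vectors. By the first part, such points form a null set. □

**Theorem 4** *If $f$ is locally $\alpha$-Hölder with $1/2<\alpha<1$, then $\mathcal E(f,K)$ has $\sigma$-finite Hausdorff measure of dimension $n-3+1/\alpha$.*

*Proof* Put $\beta=1/\alpha$. The distributional Laplacian of $\varphi$ is a nonnegative Radon measure $\mu$ (Evans and Gariepy 1992, Sect. 6.3).

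Let $x_a$ be exceptional, with $a\in E(e,k)$. Choose a subgradient $p$ of $\varphi$ at $a$ with $\langle p,e\rangle=\varphi'(a;e)$, and set

$$\psi(u)=\varphi(u)-\varphi(a)-\langle p,u-a\rangle\ge0.$$

The point $x_a+\tau(e,\varphi'(a;e))$ is within $\psi(a+\tau e)$ of $K$. Hölder continuity therefore gives $\psi(a+\tau e)\ge c\tau^\beta$ for small $\tau$.

By convexity, the same lower bound holds on the part of $U$ in some half-space containing $a+\tau e$. It thus holds on a fixed fraction of the shell $S=\{2\tau\le\|u-a\|\le3\tau\}$. Also, $\langle\nabla\psi(u),u-a\rangle\ge\psi(u)$ almost everywhere. Test $\mu$ against the radial cutoff that decreases linearly from $1$ to $0$ across $S$. This gives

$$\mu(B(a,3\tau))\ge\frac1\tau\int_S\frac{\psi(u)}{\|u-a\|}\,du\ge c'\tau^{\,n-3+\beta}.$$

Hence $a$ belongs, for some $i\in\mathbb N$, to the set

$$\{u:\mu(B(u,r))\ge r^{\,n-3+\beta}/i\ \text{ for }0<r<1/i\}.$$

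By the Vitali covering lemma, this set has finite $(n-3+\beta)$-dimensional measure in each compact subset of $U$. □

## 6 Sharpness of the bounds

### 6.1 Positive measure

The next two examples use (4) with $C(b)=\{e(b)\}$, $\xi(b)=e(b)$ and $\ell(b)=1$. By Lemma 2, for $a\in E$ the derivative $h^+(x_a;\cdot)$ is $-1$ in the tangent direction $e(a)$ and $+\infty$ in inward directions. Only the other directions need checking.

*Example 2* Let $n=2$ and $\omega(r)=r^\alpha$ with $0<\alpha<1/2$. For $j\ge1$ put $w_j=2^{-j-3}$. Choose $p_j\to0$ with $1/p_j\in\mathbb N$, such that $\omega(w_jt^2/7)\ge jt$ for $0<t\le3p_j$. Take $e(b)=1$ on the set

$$E=\{b\in[0,1]:\operatorname{dist}(b,p_j\mathbb Z)\ge w_jp_j\text{ for all }j\},$$

which has measure at least $3/4$.

Let $a\in E$. On an outward ray $u-t=a-t+O(t^2)$, and on the backward tangent ray $u-t=a-2t$. For large $j$, either ray thus has a point $z=(u,t^2)$ with $0<t\le3p_j$ and $u-t\in p_j\mathbb Z$. If $\|z-z'\|\le w_jt^2/7$, then $|b-(u-t)|\le2w_jt/7<w_jp_j$, which is impossible for $b\in E$. Hence $F(z)\ge(j-1)t$, and the derivative along the ray is $+\infty$. Every $x_a$ with $a\in E$ is exceptional for the locally $\alpha$-Hölder function $h$.

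*Example 3* Let $n\ge3$ and $\omega(r)=20\sqrt r$, so that $h$ is locally $1/2$-Hölder. Put $w_j=2^{-j}/(100n)$. Choose $\epsilon_j>0$ with $(j+1)\epsilon_j\le w_j/10$ and $\epsilon_{j+1}\le\epsilon_j/1000$.

We construct decreasing compact sets $E_j$ and continuous unit vector fields $e_j$ on them, each with finitely many values. Start with $E_0=[0,1]^{n-1}$ and a constant $e_0$. On each level set of $e_j$, fix an orthonormal basis $\nu_1,\dots,\nu_{n-2}$ of $e_j^\perp$. For a number $t_j>0$, let $\theta_j(b)$ be the fractional part of $\langle\nu_1,b\rangle/(\epsilon_jt_j)$. Put

$$\theta_j'=\lfloor100\theta_j\rfloor/100,\qquad e_{j+1}=\big(1-\epsilon_j^2\theta_j'^2\big)^{1/2}e_j-\epsilon_j\theta_j'\nu_1.$$

To obtain $E_{j+1}$, delete from $E_j$ the points with $\operatorname{dist}(\langle\nu_i,b\rangle,t_j\mathbb Z)<w_jt_j$ for some $i$. Also delete an open set of measure at most $2^{-j}/100$ containing the jumps of $\theta_j'$.

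Periodic slabs equidistribute as their period tends to zero. So we can take $t_j\le\epsilon_j^2$ small enough that:

- $E_j\setminus E_{j+1}$ has measure at most $2^{-j}/10$;
- $\theta_j\in[0.2,0.3]$ on at least $1/20$ of $E_j$ in measure;
- distinct level sets of $e_j$ are at distance at least $10(j+1)t_j$.

The set $E=\bigcap_jE_j$ has measure at least $4/5$. On it the fields converge to a field $e$, with $\|e-e_j\|\le3\epsilon_j$ and $\|e-e_{j+1}\|\le\epsilon_j/100$. By Fatou's lemma, the points $a\in E$ with $\theta_j(a)\in[0.2,0.3]$ for infinitely many $j$ form a set of positive measure. Fix such a point. In the estimates below $t=O(t_j)$. For large $j$, triples with $t'\le jt_j$ and $e_j(b)\ne e_j(a)$ then have $\|z-z'\|\ge t_j$, so they can be ignored.

Let $v\ne\pm e(a)$ be a unit vector. There is $\eta>0$ such that, for all large $j$, some $\nu_i$ has $|\langle\nu_i,v\rangle|\ge\eta$. Choose $t\in[t_j,(1+1/\eta)t_j]$ with $\langle\nu_i,a+tv\rangle\in t_j\mathbb Z$, and put $z=(a+tv,t^2)$. If $t'>jt_j$, then $\|z-z'\|\ge j^2t_j^2-t^2$. If $t'\le jt_j$, the $\nu_i$-coordinate gives

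$$\|z-z'\|\ge(w_j-3j\epsilon_j)t_j\ge w_jt_j/2.$$

In both cases $\|z-z'\|/t^2\to\infty$ uniformly. By Lemma 2(c), the derivative in the tangent direction $v$ is $+\infty$.

Next consider an outward ray or the tangent ray in direction $-e(a)$. Take a large $j$ with $\theta_j(a)\in[0.2,0.3]$, and the point $z=(u,t^2)$ of the ray with $t=t_j$. The fractional part of $\langle\nu_1,u\rangle/(\epsilon_jt)$ lies in $[0.15,0.65]$.

If $|t'-t|\le t/100$, then $\langle\nu_1,b+t'e(b)\rangle/(\epsilon_jt)$ is within $0.04$ of an integer. Thus $\|z-z'\|\ge\epsilon_jt/10\ge t^2$. If $|t'-t|>t/100$, then $\|z-z'\|\ge t^2/100$. Lemma 2(c) gives $F(z)\ge t$.

So $h^+(x_a;\cdot)$ is $+\infty$ outside one tangent line. On that line it equals $-1$ at $e(a)$ and is at least $1$ at $-e(a)$. Such a function is sublinear and lower semicontinuous. Hence $\mathcal E(h,P)$ has positive surface measure.

### 6.2 Hausdorff dimension

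*Example 4* Let $1/2<\alpha<1$ and $0<\sigma<1/\alpha-1$. Choose $\gamma$ with $1+\sigma<\gamma<1/\alpha$. Let $E\subseteq[0,1]$ be the symmetric Cantor set with ratio $2^{-1/\sigma}$, which has dimension $\sigma$. Since $\gamma-1>\sigma$, the function $\operatorname{dist}(\cdot,E)^{\gamma-2}$ is locally integrable. Integrating it twice gives a strictly convex $C^1$ function $\varphi$. Let $K$ be the epigraph of $\varphi$, and put

$$R_b=\{x_b+\tau(1,\varphi'(b)):\tau\ge0\}.$$

Let $b_1<b_2$ lie in $[-1,2]$, with at least one of them in $E$. Then $\varphi''\ge(b_2-b_1)^{\gamma-2}$ almost everywhere between them, so

$$\varphi(b_2)-\varphi(b_1)-(b_2-b_1)\varphi'(b_1)\ge(b_2-b_1)^\gamma/2.$$

For $z'=x_b+\tau'(1,\varphi'(b))$ with $b\in E$ and $0\le\tau'\le1$, it follows that

$$\operatorname{dist}(z',K)\ge c\tau'^{\,\gamma},\qquad\operatorname{dist}(z',R_{b'})\ge c|b-b'|^\gamma\quad(-1\le b'\le2).\tag{13}$$

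Define the $\alpha$-Hölder function $f(z)=\inf\{L\|z-z'\|^\alpha-\tau'\}$, where the infimum runs over these points and $L$ is large. Since $\alpha\gamma<1$, the first estimate in (13) gives

$$f(z)\ge\tfrac L2\operatorname{dist}(z,bd\,K)^\alpha,\qquad z\in K.$$

Now let $z=x_{b'}+\tau(1,\varphi'(b'))$ with $b'\in[-1,2]$ and $0\le\tau\le1$. The second estimate in (13) gives

$$\tau'\le\tau+\|z-z'\|+|b-b'|\le\tau+\tfrac L2\|z-z'\|^\alpha.$$

Therefore

$$f(z)\ge c'\operatorname{dist}(b',E)^{\alpha\gamma}-\tau.\tag{14}$$

For $a\in E$, these inequalities show that $x_a$ is optimal, that $f^+(x_a;(1,\varphi'(a)))=-1$, and that $f^+(x_a;\cdot)=+\infty$ on $int\,T_K(x_a)$.

Take any other ray from $x_a$. Each of its points $z\neq x_a$ near $x_a$ lies on a unique $R_{b'}$. Here $b'<a$ depends continuously on $z$ and tends to $a$ as $z\to x_a$. Moreover, $\|z-x_a\|=O(a-b')$. On the backward tangent ray this holds because the abscissa of $z$ lies between $b'$ and $a$. On a transversal ray it follows from $\varphi'(b')\to\varphi'(a)$.

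The gaps of $E$ provide points $b_j\uparrow a$ with $\operatorname{dist}(b_j,E)\ge c''(a-b_j)$. At the corresponding points of the ray, (14) makes the difference quotients tend to $+\infty$. Hence $x_a$ is exceptional for every $a\in E$.

For $n>2$, use $K\times\mathbb R^{n-2}$ and let $f$ be independent of the new variables. The exceptional set then has dimension at least $n-2+\sigma$.

**Corollary 2** *Fix $n\ge2$ and $0<\alpha<1$. Let $K$ range over the proper closed convex subsets of $\mathbb R^n$ with nonempty interior, and let $f$ range over the locally $\alpha$-Hölder functions.*

(i) *The equality $\mathcal E(f,K)=bd\,K$ occurs for a smooth $K$ if and only if $n\ge3$ and $\alpha<1/2$.*

(ii) *The set $\mathcal E(f,K)$ can have positive surface measure if and only if $\alpha<1/2$, or $\alpha=1/2$ and $n\ge3$.*

(iii) *The supremum of the Hausdorff dimension of $\mathcal E(f,K)$ is $\min\{n-1,\,n-3+1/\alpha\}$.*

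*Proof* Part (i) follows from Theorems 1–3. Part (ii) follows from Theorems 3 and 4 and Examples 2 and 3. For $\alpha>1/2$, part (iii) follows from Theorem 4 and Example 4. For $\alpha\le1/2$, apply Example 4 with exponents decreasing to $1/2$. □

## References

Drusvyatskiy D, Lewis AS (2011) Generic nondegeneracy in convex optimization. Proc Am Math Soc 139:2519–2527

Dutta J, Lalitha CS (2013) Optimality conditions in convex optimization revisited. Optim Lett 7:221–229

Evans LC, Gariepy RF (1992) Measure theory and fine properties of functions. CRC Press, Boca Raton

Gadhi NA (2021) A note on the paper "Necessary and sufficient optimality conditions using convexifactors for mathematical programs with equilibrium constraints". RAIRO Oper Res 55:3217–3223

Guo L, Ye JJ (2018) Necessary optimality conditions and exact penalization for non-Lipschitz nonlinear programs. Math Program 168:571–598

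Hiriart-Urruty JB, Lemaréchal C (1993) Convex analysis and minimization algorithms I. Springer, Berlin

Jeyakumar V, Luc DT (1999) Nonsmooth calculus, minimality, and monotonicity of convexificators. J Optim Theory Appl 101:599–621

Kabgani A, Soleimani-damaneh M, Zamani M (2017) Optimality conditions in optimization problems with convex feasible set using convexificators. Math Methods Oper Res 86:103–121

Lasserre JB (2010) On representations of the feasible set in convex optimization. Optim Lett 4:1–5

Martínez-Legaz JE (2015) Optimality conditions for pseudoconvex minimization over convex sets defined by tangentially convex constraints. Optim Lett 9:1017–1023

McShane EJ (1934) Extension of range of functions. Bull Am Math Soc 40:837–842

Nikodym O (1927) Sur la mesure des ensembles plans dont tous les points sont rectilinéairement accessibles. Fund Math 10:116–168

Rockafellar RT, Wets RJB (1998) Variational analysis. Springer, Berlin

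Saks S (1937) Theory of the integral, 2nd edn. Monografie Matematyczne, Warsaw
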